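\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{url}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\A}{\textup{\textsc{a}}}
\newcommand{\B}{\textup{\textsc{b}}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\bs}{\bm{\beta}_*}
\newcommand{\bo}{\check{\bm{\beta}}_n}
\newcommand{\bk}[1]{\hat{\bm{\beta}}^{(#1)}_n}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bz}{\bm z}
\newcommand{\bH}{\bm H}
\newcommand{\bP}{\bm P}
\newcommand{\cO}{\mathcal O}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\title{\bf Additive-Effect Assisted Learning\\ as Approximate Projection}
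\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two learners who hold different variables on the same subjects can fit a joint regression model by taking turns to update their own coefficients. Zhang, Yang, and Ding showed that this procedure approaches the pooled-data estimator geometrically, with nonrandom constants, so that $O(\log n)$ rounds yield the oracle limiting distribution. A proof faces two difficulties: the loss is random with only locally controlled curvature, and the learners may share variables. We handle both with one comparison. By convexity and the Pythagorean theorem, each update is close to an orthogonal projection that does not depend on the data. The resulting proof needs no descent inequality, level set, or implicit function. Short additions give the sharp rate, allow more learners, and remove the requirement on the initial value. We also show that continuity of the Hessian, which the original proof uses without listing it, cannot be omitted from the geometric bound.
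\end{abstract}

\noindent\textbf{Keywords:} assisted learning, alternating minimization, convexity, M-estimation, orthogonal projection

\section{Introduction}

Variables that bear on one prediction task are often collected by organizations that cannot pool them. In assisted learning \citep{xian2020}, a learner Alice (``\A'') improves her model by exchanging a few summaries with another learner Bob (``\B''). In the additive-effect assisted learning (AE-AL) of \citet{zyd}, the learners exchange fitted linear predictors, and each refits with the other's predictor as an offset. Related procedures have been developed for generalized linear models \citep{kesteren2019} and for sparse linear regression with missing blocks \citep{long2026}.

This paper concerns the main result of \citet{zyd}, their Theorem~2, which establishes the oracle performance of AE-AL training. (We follow the numbering of the arXiv version. Their screening test is a separate stage and plays no role here.) A proof has two challenges to meet.
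\begin{enumerate}
\item \textbf{Random loss.} The curvature of the sample loss is controlled only near the population minimizer. The iterates must be shown to exist, to stay in that region, and to converge with constants that do not depend on the sample.
\item \textbf{Shared covariates.} When the learners have variables in common, the loss is not strictly convex in their stacked coefficients.
\end{enumerate}
The original proof constructs sample and population level sets, derives a rate on a fixed dataset through nine lemmas in the error-bound style of \citet{luo1993}, and then shows that the random constants converge.

For a fixed objective, alternating minimization has two standard analyses. The first bounds the decrease of the objective from below, and the shortest versions we know are those of \citet{beck2013}, \citet{both2019}, and \citet{tupitsa2019}. \citet{gao2026} obtains the sharp local rate from objective values as well. The second linearizes the iteration at its limit \citep{ortega1970,bezdek1987}, where its derivative is a product of projections that are orthogonal with respect to the Hessian \citep[see][]{oseledets2018}. In a similar spirit, \citet{andresen2016} study alternation on a random criterion through a local quadratic approximation, and \citet{tupitsa2026} writes a step of a subspace method as a projection plus a quadratic remainder.

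Our proof has two components.
\begin{itemize}
\item[(P1)] \textbf{Each update is nearly a projection.} The minimizer of a convex function is close to that of a quadratic approximating it. We use this fact at the scale of the current error. It gives both the existence and the location of the next iterate.
\item[(P2)] \textbf{The two projections contract.} Their product has norm less than one because the learners together control every coordinate. Overlap is irrelevant to this fact.
\end{itemize}
Neither ingredient is ours. The comparison in (P1) is the argmin argument of \citet[Lemma~2]{hjort1993}, and (P2) is classical in the theory of alternating projections \citep{halperin1962}. Our contribution is to observe that these two facts, each proved below in a few lines, suffice for the theorem.

Section~\ref{sec_train} states the theorem and compares the proofs. Section~\ref{sec_ext} gives three extensions, and Section~\ref{sec_con} concludes. All proofs are in the supplement, where Section~\ref{sec_proof} alone contains the complete proof of the theorem.

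\section{Assisted Training}\label{sec_train}

Let $(y_i,\bm x_i)$, $i=1,\dots,n$, be i.i.d.\ copies of $(Y,X)$, where $X\in\R^p$ consists of blocks $X^{(a)}$, $X^{(b)}$, and $X^{(c)}$. Learner \A{} observes $(X^{(a)},X^{(c)})$ and \B{} observes $(X^{(b)},X^{(c)})$. The shared block may be empty. For a loss $m$, put
\[
M_n(\be)=\frac1n\sum_{i=1}^n m(y_i,\bm x_i^\T\be),\qquad M_*(\be)=\E\, m(Y,X^\T\be).
\]
The oracle estimator $\bo$ minimizes $M_n$ over $\R^p$. Throughout, $\nabla^2$ denotes the derivative of the gradient and $\|\cdot\|_2$ the Euclidean norm.

\subsection{Training Algorithm}

Each learner keeps one coefficient for each covariate that he or she observes. In a round, \B{} minimizes the loss over his coefficients with \A's linear predictor as an offset, and then \A{} does the same. Let $\bk{k}\in\R^p$ be the combined vector after $k$ rounds, in which the two coefficients of each shared covariate are added. The default initial value $\bk{0}$ is \A's fit to her own data.

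Let $V_\A$ and $V_\B$ be the coordinate subspaces of $\R^p$ that correspond to the covariates of \A{} and \B, so that $V_\A+V_\B=\R^p$. Changes in a learner's coefficients correspond one-to-one to vectors in that learner's subspace. Hence a round is
\begin{equation}\label{eq_alg}
\be'=\mathop{\mathrm{arg\,min}}_{\be\in\bk{k}+V_\B}M_n(\be),\qquad
\bk{k+1}=\mathop{\mathrm{arg\,min}}_{\be\in\be'+V_\A}M_n(\be).
\end{equation}

\subsection{Oracle Performance}

The first seven conditions below are Conditions 1, 2, and 6--10 of \citet{zyd}, in that order.

\begin{condition}\label{c_rank}
With probability tending to one, $\bm x_1,\dots,\bm x_n$ span $\R^p$.
\end{condition}
\begin{condition}\label{c_pop}
$M_*$ is differentiable and has a minimizer $\bs$, which is its only stationary point.
\end{condition}
\begin{condition}\label{c_convex}
For every $y$ in the essential support of $Y$, $m(y,\cdot)$ is twice differentiable and strictly convex.
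\end{condition}
\begin{condition}\label{c_pd}
$\nabla^2M_*$ is positive definite everywhere.
\end{condition}
\begin{condition}\label{c_cons}
With probability tending to one, $\bo$ exists and is unique, and $\bo\to_p\bs$.
\end{condition}
\begin{condition}\label{c_unif}
Uniformly on some open ball $\Omega_0$ around $\bs$, the difference $M_n-M_*$ and its first two derivatives tend to zero in probability.
\end{condition}
\begin{condition}\label{c_norm}
$\sqrt n(\bo-\bs)\to_d\mathcal N(\bm0,\Sigma)$ for some positive semi-definite $\Sigma$.
\end{condition}
\begin{condition}\label{c_cont}
$\nabla^2M_*$ is continuous at $\bs$.
\end{condition}

Condition~\ref{c_cont} is implicit in \citet{zyd}. The proof of their Lemma~2 treats $\nabla^2M_n$ as continuous, and in that case its uniform limit $\nabla^2M_*$ is continuous on all of $\Omega_0$. Thus Condition~\ref{c_cont} is automatic when Condition~\ref{c_convex} is read as ``twice continuously differentiable.''

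Write $A_n(q_1,q_2)$ for the event that $\bo$ and all the iterates exist, are unique, and satisfy
\[
\|\bk{k}-\bo\|_2\le q_2\,q_1^k\qquad\text{for all }k\ge0 .
\]

\begin{theorem}[\citealp{zyd}, Theorem 2]\label{thm_main}
Suppose Conditions~\ref{c_rank}--\ref{c_unif} and \ref{c_cont} are satisfied.
\begin{itemize}
\item[(1)] There are a nonrandom neighborhood $\cO$ of $\bs$ and constants $q_1\in(0,1)$ and $q_2\in(0,\infty)$ such that, with probability tending to one, $A_n(q_1,q_2)$ holds for every initial value $\bk{0}\in\cO$.
\item[(2)] Suppose further that Condition~\ref{c_norm} is satisfied, and let $q_3=1/\log(1/q_1)$. If $\bk{0}\in\cO$ and $k=k_n\ge q_3\log n$, then $\sqrt n(\bk{k}-\bs)\to_d\mathcal N(\bm0,\Sigma)$.
\end{itemize}
\end{theorem}

The rate has a geometric meaning. Let $\bH=\nabla^2M_*(\bs)$, and give $\R^p$ the inner product $\bu^\T\bH\bv$, with norm $\|\cdot\|$. From now on, orthogonality and operator norms refer to this inner product. Let $\bP_\A$ and $\bP_\B$ be the orthogonal projections onto $V_\A^\perp$ and $V_\B^\perp$, and define
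\[
\rho=\|\bP_\A\bP_\B\|.
\]
The proof shows that $\rho<1$ and gives $q_1=(1+\rho)/2$.

The next result settles what remains true under the listed conditions of \citet{zyd} alone.

\begin{proposition}\label{prop_cont}
Under Conditions~\ref{c_rank}--\ref{c_norm}, without Condition~\ref{c_cont},
\begin{itemize}
\item[(1)] part (1) of Theorem~\ref{thm_main} can fail, even for a default initial value that tends to $\bs$ in probability;
\item[(2)] part (2) still holds, for a suitable neighborhood $\cO$ and with $q_1=(1+\rho)/2$.
\end{itemize}
\end{proposition}

\subsection{Comparison with Other Proofs}

The original proof can be shortened by adapting the descent argument of \citet{beck2013} or \citet{both2019} to \eqref{eq_alg}. Four estimates then remain. A level set must confine the iterates to the region where the curvature is controlled. A trial step must bound the decrease of the loss from below. Strong convexity and the optimality condition of the previous update must relate that decrease to the excess loss. Finally, the excess loss must be converted back into a distance.

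Lemma~\ref{lem_proj} replaces all four. Since the distance to $\bo$ itself contracts, the iterates stay in a ball without further argument, and we never evaluate a gradient at an iterate. The price is that we use continuity of the Hessian at $\bs$ directly, whereas descent arguments use only the eigenvalue bounds that follow from it.

Linearization leads to the same projections as ours. However, it differentiates the update map by the implicit function theorem, and on each sample it yields a neighborhood of unspecified size. Theorem~\ref{thm_main} would require a version that is uniform over samples. Lemma~\ref{lem_proj} involves only function values, so this uniformity is immediate.

\section{Extensions}\label{sec_ext}

The default initial value has zero coefficients on $X^{(b)}$. When \B's variables are useful, it therefore need not lie in a small neighborhood of $\bs$. Part (3) below removes this concern. It also shows that nothing is lost by choosing a small $\cO$ in our proof.

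\begin{corollary}\label{cor_ext}
Suppose Conditions~\ref{c_rank}--\ref{c_unif} and \ref{c_cont} are satisfied.
\begin{itemize}
\item[(1)] Theorem~\ref{thm_main} holds with any prescribed $q_1\in(\rho^2,1)$.
\item[(2)] Theorem~\ref{thm_main} holds for any fixed number of learners who update cyclically and together observe all covariates, with arbitrary overlaps.
\item[(3)] For two learners and any $q_1\in(\rho^2,1)$, Theorem~\ref{thm_main} holds with $\cO$ replaced by any bounded set. It also holds for the default initial value, wherever that value lies.
\end{itemize}
\end{corollary}

The threshold $\rho^2$ is the classical local rate, and it cannot be lowered in general. For squared loss with one covariate per learner, each round after the first multiplies the error by $(\sum_i x_{i1}x_{i2})^2/(\sum_i x_{i1}^2\sum_i x_{i2}^2)$, which tends to $\rho^2$.

\section{Concluding Remarks}\label{sec_con}

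We have derived the oracle performance of AE-AL training by comparing each update with a fixed orthogonal projection. The data enter only through one quadratic approximation of the loss.

Two questions are not addressed here. One is a dimension $p$ that grows with $n$, for which $1-\rho$ and the range of the quadratic approximation would have to be tracked. The other is an explicit value of $q_2$ for distant initial values, since Corollary~\ref{cor_ext}(3) rests on compactness.

\clearpage
\appendix

\section{Organization of the Supplement}

Section~\ref{sec_proof} proves Theorem~\ref{thm_main} and uses nothing from the later sections. Section~\ref{sec_corproof} proves Corollary~\ref{cor_ext}. Section~\ref{sec_cont} discusses Condition~\ref{c_cont} and proves Proposition~\ref{prop_cont}.

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

We first establish the two deterministic facts (P1) and (P2). Next, we approximate the sample loss by a fixed quadratic. Combining these gives part (1), and part (2) follows from it.

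\subsection{Two facts about projections}\label{sub_facts}

\begin{lemma}[An update is nearly a projection]\label{lem_proj}
Let $f:\R^p\to\R$ be strictly convex, $V$ a subspace, and $\bP$ the orthogonal projection onto $V^\perp$. Let $\bu\in\R^p$ and $s>0$, and suppose that
\[
\bigl|f(\bw)-\|\bw\|^2\bigr|<s^2/2\qquad\text{whenever }\|\bw\|\le\|\bu\|+s .
\]
Then $f$ has a unique minimizer $\bu'$ on $\bu+V$, and $\|\bu'-\bP\bu\|\le s$.
\end{lemma}

\begin{proof}
Put $\bz=\bP\bu$, so that $\bu+V=\bz+V$ and $\|\bz\|\le\|\bu\|$. For $\bv\in V$ with $\|\bv\|=s$, the hypothesis and the Pythagorean theorem give
\[
f(\bz+\bv)-f(\bz)>\|\bz+\bv\|^2-\|\bz\|^2-s^2=0 .
\]
By convexity along rays from $\bz$, we have $f(\bz+\bv)>f(\bz)$ for all longer $\bv\in V$ too. So a minimizer of $f$ on the compact set $\{\bz+\bv:\bv\in V,\ \|\bv\|\le s\}$ minimizes $f$ on $\bu+V$. Strict convexity makes it unique.
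\end{proof}

The second fact is that $\rho<1$. Otherwise, by compactness, some unit vector $\bu$ has $\|\bP_\A\bP_\B\bu\|=1$. An orthogonal projection shortens every vector that it does not fix, so $\bP_\B\bu=\bu$ and then $\bP_\A\bu=\bu$. Thus $\bu$ is orthogonal to $V_\A+V_\B=\R^p$, a contradiction.

\subsection{Quadratic approximation}\label{sub_quad}

Let $\epsilon=(1-\rho)/4$ and $q_1=\rho+2\epsilon=(1+\rho)/2$. By Condition~\ref{c_cont}, there is $r>0$ such that the ball $\|\be-\bs\|\le3r$ lies in $\Omega_0$ and $|\bw^\T(\nabla^2M_*(\be)-\bH)\bw|\le\epsilon^2\|\bw\|^2/10$ on this ball for all $\bw$. By Conditions~\ref{c_rank}, \ref{c_convex}, \ref{c_cons}, and \ref{c_unif}, the following event has probability tending to one: $M_n$ is strictly convex, $\bo$ exists with $\|\bo-\bs\|\le r/2$, and
\[
\bigl|\bw^\T(\nabla^2M_n(\be)-\bH)\bw\bigr|\le\epsilon^2\|\bw\|^2/9\qquad\text{for all $\bw$ and all }\|\be-\bs\|\le3r .
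\]
We work on this event and put $f_n(\bw)=2\{M_n(\bo+\bw)-M_n(\bo)\}$. Since $\nabla M_n(\bo)=\bm0$, Taylor's theorem gives $f_n(\bw)=\bw^\T\nabla^2M_n(\bo+\theta\bw)\bw$ for some $\theta\in(0,1)$. Hence
\begin{equation}\label{eq_quad}
\bigl|f_n(\bw)-\|\bw\|^2\bigr|\le\epsilon^2\|\bw\|^2/9\qquad\text{whenever }\|\bw\|\le2r .
\end{equation}

\subsection{Contraction}\label{sub_contr}

Let $\cO=\{\be:\|\be-\bs\|<r/2\}$ and $\bu_k=\bk{k}-\bo$. An initial value in $\cO$ has $\|\bu_0\|\le r$. By \eqref{eq_alg}, a round minimizes $f_n$ first along $V_\B$ and then along $V_\A$. If $\bu_k=\bm0$, both updates stay at $\bm0$.

Suppose $0<\|\bu_k\|\le r$, and take $s=\epsilon\|\bu_k\|$. For $\|\bw\|\le\|\bu_k\|+2s\le2\|\bu_k\|$, the bound in \eqref{eq_quad} is at most $4s^2/9<s^2/2$. By Lemma~\ref{lem_proj}, \B's update $\bu'$ exists uniquely and $\|\bu'-\bP_\B\bu_k\|\le s$. In particular $\|\bu'\|\le\|\bu_k\|+s$, so the lemma applies again: $\bu_{k+1}$ exists uniquely and $\|\bu_{k+1}-\bP_\A\bu'\|\le s$. Therefore
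\begin{equation}\label{eq_round}
\|\bu_{k+1}\|\le\|\bP_\A\bP_\B\bu_k\|+2s .
\end{equation}
The right-hand side is at most $(\rho+2\epsilon)\|\bu_k\|=q_1\|\bu_k\|$. By induction, all iterates exist uniquely and $\|\bu_k\|\le rq_1^k$. This proves part (1) with $q_2=r/\sqrt{\lambda_{\min}(\bH)}$, where $\lambda_{\min}$ denotes the smallest eigenvalue.

\subsection{Asymptotic normality}

If $k\ge q_3\log n$, then $q_1^k\le1/n$. So $\sqrt n\,\|\bk{k}-\bo\|_2\le q_2/\sqrt n$ with probability tending to one, and part (2) follows from Condition~\ref{c_norm} and Slutsky's theorem. \qed

\section{Proof of Corollary~\ref{cor_ext}}\label{sec_corproof}

In each case it suffices to prove the geometric bound, since asymptotic normality then follows as above. Note that \eqref{eq_quad} and \eqref{eq_round} hold for any $\epsilon\in(0,(1-\rho)/4]$, with $r$ depending on $\epsilon$.

\subsection{The sharp rate}

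Choose such an $\epsilon$ with $\rho^2+3\epsilon\le q_1$. For $k\ge1$, the vector $\bu_k$ already minimizes $f_n$ on $\bu_k+V_\A$. If it is nonzero, Lemma~\ref{lem_proj} gives $\|\bu_k-\bP_\A\bu_k\|\le s$. The operator $\bP_\A\bP_\B\bP_\A$ is $\bP_\A\bP_\B$ times its adjoint, so it has norm $\rho^2$. By \eqref{eq_round},
\[
\|\bu_{k+1}\|\le\|\bP_\A\bP_\B\bP_\A\bu_k\|+3s\le q_1\|\bu_k\| .
\]
As $\|\bu_1\|\le\|\bu_0\|\le r$, we obtain $\|\bu_k\|\le rq_1^{k-1}$ for all $k\ge0$.

\subsection{Several learners}

Let $\bP_1,\dots,\bP_L$ be the projections of the $L$ learners in their order of updating. The argument in Section~\ref{sub_facts} gives $\rho_L=\|\bP_L\cdots\bP_1\|<1$. Take $\epsilon=(1-\rho_L)/(2L)$ in Section~\ref{sub_quad}. With $s=\epsilon\|\bu_k\|$ we have $\|\bu_k\|+Ls\le2\|\bu_k\|$, so Lemma~\ref{lem_proj} applies $L$ times in succession. It gives $\|\bu_{k+1}\|\le\rho_L\|\bu_k\|+Ls=\frac12(1+\rho_L)\|\bu_k\|$.

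\subsection{Arbitrary initial values}

We show by a standard compactness argument that the iterates enter $\cO$ within a nonrandom number of rounds. Let $\cO$ and $q_2$ be those obtained in part (1) of the corollary.

We use the convexity lemma \citep[Lemma~1]{hjort1993}: if random convex functions on $\R^p$ converge pointwise in probability to a finite function, then they converge uniformly in probability on each compact set. By the law of large numbers, it applies to $M_n\to M_*$. Each statement about $M_n$ below holds with probability tending to one.

There is a constant $C>M_*(\bs)$ such that $M_n(\bk{0})\le C$ for all the initial values in question. For a bounded set this follows from uniform convergence. The default initial value minimizes $M_n$ over $V_\A\ni\bm0$, so there we take $C=M_*(\bm0)+1$. A finite convex function with a unique minimizer tends to infinity at infinity, so $M_*>C+1$ on the boundary of some closed ball $K$ centered at $\bs$. Then $M_n(\bs)<C<\min_{\partial K}M_n$, and convexity gives $\{M_n\le C\}\subset K$. Updates do not increase the loss. Hence the default initial value and all iterates exist uniquely, and they lie in $K$, as does $\bo$.

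Let $\bm e_1,\dots,\bm e_p$ be the coordinate vectors, and define
\[
D(M,\be)=M(\be)-\min_{1\le j\le p,\ |t|\le1}M(\be+t\bm e_j).
\]
The function $D(M_*,\cdot)$ is continuous, and it is positive away from $\bs$ by Condition~\ref{c_pop}. So it is at least some $2\delta>0$ on the compact set $K\setminus\cO$, and by uniform convergence $D(M_n,\cdot)\ge\delta$ there.

Suppose $k\ge1$ and $\bk{k}\notin\cO$. Changing some single coordinate lowers $M_n$ by at least $\delta$. Since \A{} has just minimized over her coordinates, this coordinate belongs to \B. The next round therefore lowers $M_n$ by at least $\delta$. Because $\min_KM_n\ge M_*(\bs)-1$, one of $\bk{1},\dots,\bk{k_0}$ lies in $\cO$, where $k_0$ is any fixed integer exceeding $(C-M_*(\bs)+1)/\delta$. The local bound holds simultaneously for all starting points in $\cO$, so
\[
\|\bk{k}-\bo\|_2\le\max(q_2,\operatorname{diam}K)\,q_1^{k-k_0}\qquad\text{for all }k\ge0,
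\]
where the diameter is Euclidean. \qed

\section{A Discussion About the Continuity Condition}\label{sec_cont}

We prove the two parts of Proposition~\ref{prop_cont} in turn.

\subsection{The geometric bound can fail}

The idea is to let the curvature oscillate, so that $\bo$ falls at a badly conditioned point with probability bounded away from zero.

Let $h(\nu)=1+\nu^2+\sin(1/\nu)$ for $\nu\ne0$, and $h(0)=1$. Then $h$ is positive and locally bounded. Define $\psi$ by $\psi(0)=0$ and $\psi'(\nu)=\int_0^\nu h$. Integration by parts gives $\int_0^\nu\sin(1/t)\,dt=O(\nu^2)$ as $\nu\to0$. So $\psi''=h$ everywhere, and $\psi'$ is an increasing bijection of $\R$.

Take $m(y,\nu)=\psi(\nu)-y\nu$ and $Y\sim\mathcal N(0,1)$. Let \A{} hold the constant $1$, and let \B{} hold a Bernoulli$(1/2)$ variable $Z$ independent of $Y$. If $n_z$ and $\bar y_z$ are the size and mean response of the group $Z=z$, then
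\[
M_n(\be)=\sum_{z=0,1}\frac{n_z}{n}\bigl\{\psi(\beta_1+z\beta_2)-\bar y_z(\beta_1+z\beta_2)\bigr\},\qquad
M_*(\be)=\frac12\sum_{z=0,1}\psi(\beta_1+z\beta_2).
\]
Thus $\bs=\bm0$ and $\bo=(\nu_0,\nu_1-\nu_0)^\T$, where $\psi'(\nu_z)=\bar y_z$. Conditions~\ref{c_rank}--\ref{c_unif} follow from these formulas, and Condition~\ref{c_norm} follows by the delta method. The default initial value is $(a_0,0)^\T$, where $\psi'(a_0)$ is the overall mean response. It tends to $\bs$ in probability.

Condition on a design with $n/3\le n_0\le2n/3$, an event whose probability tends to one. Let $a_k$ be \A's coefficient after $k$ rounds, and let $\delta_k=a_k-\nu_0$. Almost surely, $\delta_0$, $\nu_0$, and $\nu_1$ are nonzero. In round $k+1$, \B{} sets $\beta_2=\nu_1-a_k$, and \A{} then solves
\[
n_0\{\psi'(\nu_0+\delta_{k+1})-\psi'(\nu_0)\}+n_1\{\psi'(\nu_1+\delta_{k+1}-\delta_k)-\psi'(\nu_1)\}=0 .
\]
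This equation shows that $\delta_k\ne0$ implies $\delta_{k+1}\ne0$. On $A_n(q_1,q_2)$ we have $\delta_k\to0$, so the mean value theorem and the continuity of $h$ away from zero give
\[
\frac{\delta_{k+1}}{\delta_k}\longrightarrow\kappa_n=\frac{n_1h(\nu_1)}{n_0h(\nu_0)+n_1h(\nu_1)}\qquad\text{as }k\to\infty .
\]
Hence $A_n(q_1,q_2)$ forces $\kappa_n\le q_1$ almost surely.

Fix $q_1<1$, and choose $\eta\in(0,1/2)$ with $1/(1+6\eta)>q_1$. Define
\[
S_0=\{t:\eta\le1+\sin t\le2\eta\},\qquad S_1=\{t:\sin t\ge0\},
\]
and $I_z=\{\nu\in(0,n^{-1/2}):1/\nu\in S_z\}$. For $n\ge1/\eta$, we have $\eta\le h\le3\eta$ on $I_0$ and $h\ge1$ on $I_1$. Each $S_z$ is periodic with positive measure, so $I_z$ has length $\int_{\sqrt n}^\infty 1_{S_z}(t)\,t^{-2}dt\ge c/\sqrt n$, where $c>0$ depends only on $\eta$.

Given the design, $\nu_0$ and $\nu_1$ are independent with densities $\sqrt{n_z}\,h(\nu)\,\varphi(\sqrt{n_z}\,\psi'(\nu))$, where $\varphi$ is the standard normal density. Since $0<\psi'(\nu)\le3\nu$ on $(0,1)$, the density of $\nu_z$ is at least $\eta\varphi(3)\sqrt{n/3}$ on $I_z$. Therefore $\P(\nu_0\in I_0,\ \nu_1\in I_1)$ is bounded away from zero. On this event $\kappa_n\ge1/(1+6\eta)>q_1$. So $\P(A_n(q_1,q_2))$ does not tend to one for any $q_1<1$ and $q_2<\infty$.

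\subsection{Asymptotic normality survives}

Without Condition~\ref{c_cont}, the quadratic approximation remains valid at scales of at least $d_n=\|\bo-\bs\|+n^{-1/2}=O_p(n^{-1/2})$. This turns out to be enough.

Fix $\epsilon\in(0,(1-\rho)/4]$ and $0<\gamma<\epsilon^2\sqrt{\lambda_{\min}(\bH)}/32$. Put
\[
\bm R_n(\be)=\nabla M_n(\be)-\nabla M_n(\bs)-\bH(\be-\bs).
\]
Use the differentiability of $\nabla M_*$ at $\bs$, and apply the mean value inequality to $\nabla(M_n-M_*)$ with Condition~\ref{c_unif}. This gives $r=r(\epsilon)>0$ such that, with probability tending to one, $\|\bm R_n(\be)\|_2\le\gamma\|\be-\bs\|$ for all $\|\be-\bs\|\le3r$. We may also assume that $d_n\le r/2$ and that $M_n$ is strictly convex.

The function $f_n(\bw)-\|\bw\|^2$ vanishes at $\bm0$ and has gradient $2\{\bm R_n(\bo+\bw)-\bm R_n(\bo)\}$. If $d_n\le t\le r$ and $\|\bw\|\le2t$, this gradient has Euclidean norm at most $8\gamma t$. Hence
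\[
\bigl|f_n(\bw)-\|\bw\|^2\bigr|\le8\gamma t\|\bw\|_2<\epsilon^2t^2/2 .
\]
When $\|\bu_k\|\le r$, the derivation of \eqref{eq_round} thus applies with $t=\max(\|\bu_k\|,d_n)$ and $s=\epsilon t$. It gives $\|\bu_{k+1}\|\le\rho\|\bu_k\|+2\epsilon t$, which is at most $r$ and at most $q_1\|\bu_k\|+2\epsilon d_n$. By induction,
\begin{equation}\label{eq_floor}
\|\bu_k\|\le q_1^{k-j}\|\bu_j\|+\frac{2\epsilon d_n}{1-q_1}\qquad\text{whenever $k\ge j$ and }\|\bu_j\|\le r(\epsilon).
\end{equation}

Let $\cO$ be the open ball of radius $r((1-\rho)/4)/2$ around $\bs$, and let $k\ge q_3\log n$ and $j=\lfloor k/2\rfloor$. Applying \eqref{eq_floor} from round $0$ to round $j$ gives $\|\bu_j\|=O_p(n^{-1/2})$. So for each fixed $\epsilon$, we have $\|\bu_j\|\le r(\epsilon)$ with probability tending to one. Applying \eqref{eq_floor} from round $j$ to round $k$ now gives
\[
\sqrt n\,\|\bu_k\|\le o_p(1)+\frac{2\epsilon\sqrt n\,d_n}{1-q_1}.
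\]
Since $\sqrt n\,d_n=O_p(1)$ and $\epsilon$ is arbitrarily small, $\sqrt n\,\bu_k\to_p\bm0$. Slutsky's theorem completes the proof. \qed

\end{document}
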